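# Isometric coordinates can be learned faster than the manifold: minimax rates for functional manifold components

Claude

*Autonomous unpublished manuscript*

**Abstract.** For random functions lying on an unknown isometric manifold of dimension $d$ and smoothness $k\ge2$, we determine how accurately the intrinsic coordinates of $n$ fully observed curves can be recovered. Available bounds are at best of order $n^{-k/d}$, the rate at which the manifold itself can be located. We show that, up to logarithmic factors, the minimax rate is $n^{-(k+1)/d}$, with three exceptions. It is $n^{-k-1/2}$ for $d=1$, and it is $n^{-7/5}$ and $n^{-20/21}$ for twice differentiable manifolds of dimensions two and three. The manifold mean is estimable at the root-$n$ rate if and only if $d\le 2k$. For $k=2$, the variances of the functional manifold components are estimable at this rate if and only if $d\le6$, and then with the same limit law as if the manifold were known.

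## 1. Introduction

Samples of curves often vary in only a few nonlinear ways, as when a common shape is subject to random time warping. Chen and Müller [7] proposed to describe such data by unfolding them. The curves are assumed to lie on a manifold in $L^2$ that is isometric to a subset of $\mathbb R^d$. Coordinates are estimated by a version of ISOMAP [16], and principal component analysis is carried out in these coordinates. This yields a manifold mean, manifold modes of variation and functional manifold components.

Every rate given in [7] for these quantities contains a term $v_n$, the largest error in the estimated coordinates, which is assumed there to tend to zero. The attainable size of $v_n$ is the basic statistical question about isometric manifold learning, since it governs the price of not knowing the manifold.

Let $h\asymp(\log n/n)^{1/d}$ be the covering radius of the sample. Error bounds for graph distances go back to [6] and were sharpened to order $h$ in [4]. For twice differentiable manifolds isometric to a convex set, Arias-Castro and Chau [3] recover the coordinates with error $h^2$ and show that this is optimal over fixed designs. For $C^k$ manifolds and random samples, both the manifold [2] and its geodesic metric in uniform relative error [1] have minimax rate $n^{-k/d}$, up to logarithms. Computation of Fréchet means on unknown manifolds is studied in [12].

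These results suggest $n^{-k/d}$ as the limit for coordinates as well. We show that under random sampling this is false for every $k$ and $d$, and we find the correct exponent in all cases. We also obtain the minimax rate for the manifold mean and, under the smoothness assumed in [7], for the component variances.

The estimator starts from a pilot map that distorts lengths by a relative amount $h^k$. Averages of this distortion can be measured on fresh sample points far more accurately than its pointwise values. Because the manifold is flat, such averages determine the displacement of every point, which can then be removed. For $k=2$, the optimal procedure uses pairs of curves that are much closer than typical nearest neighbors, or nearly collinear triples.

Several ingredients are borrowed. The pilot combines local polynomials [2] with the alignment of local charts [17], and its analysis uses an argument of John [10]. Displacements are recovered by a formula of the type introduced in [14]. Correcting an approximation by Monte Carlo integration is classical (see [11]), and weighting by an estimated density follows [8]. Close pairs have been used for variance estimation under random designs [15]. One of the lower bounds uses the spirals of Nash [13].

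Section 2 describes the model and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their scope. Assumptions and proofs are in the appendices.

## 2. Isometric manifolds in function space

### 2.1. Preliminaries

Let $H=L^2(\mathcal T)$ for an interval $\mathcal T$, with norm $\|\cdot\|$. Euclidean norms are written $|\cdot|$. For matrices, $A:B=\operatorname{tr}(A^TB)$ and $\operatorname{sym}A=(A+A^T)/2$. The standard basis of $\mathbb R^d$ is $\mathbf e_1,\dots,\mathbf e_d$. We observe
$$X_i=\varphi(\theta_i),\qquad i=1,\dots,n,$$
where the $\theta_i$ are independent with density $f$ on a convex set $\Omega\subset\mathbb R^d$, and $\varphi:\Omega\to H$ is a $C^k$ embedding with $D\varphi^*D\varphi=I$. Geodesic distance on $\mathcal M=\varphi(\Omega)$ is then Euclidean distance in $\Omega$. None of $\Omega,f,\varphi,\theta_i$ is known.

We write $\mathcal P$ for the class of models satisfying (A1)–(A4) in Appendix A, with a bound $\Lambda$ that is sufficiently large in terms of $k$ and $d$. Constants $c,C,C_0,C_1,\dots$ depend only on $(k,d,\Lambda)$, and $n$ is sufficiently large throughout.

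### 2.2. Coordinates, mean and modes of variation

The representation map $\psi=\varphi^{-1}$ is determined up to a rigid motion $T$, reflections included. The error of an estimator is
$$v_n=\min_T\max_{i\le n}|\hat\psi(X_i)-T\theta_i|.$$
Let $\mu=\mathrm E\theta$, and let $\operatorname{Cov}(\theta)$ have ordered eigenvalues $\lambda_j$ and eigenvectors $\mathbf v_j$. Following [7], the manifold mean, modes and components are
$$\mu^{\mathcal M}=\varphi(\mu),\qquad X^{\mathcal M}_{j,t}=\varphi(\mu+t\lambda_j^{1/2}\mathbf v_j),\qquad \vartheta_j=(\theta-\mu)^T\mathbf v_j .$$
Our rates involve the exponents
$$
\beta=\begin{cases}1/2,& d=1,\\ 1,& k\ge3,\ d\ge2,\\ 4/5,& k=2,\ d=2,\\ 2d/(d+4),& k=2,\ d\ge3,\end{cases}
\qquad\qquad \gamma=k+\min(\beta,1).
$$

## 3. Estimating the representation

Put $h=(C_0\log n/n)^{1/d}$ and form seven disjoint groups of observations, numbered $0,\dots,6$, each of size $m=\lfloor n/7\rfloor$. The constants $C_0,\dots,C_3$ are chosen sufficiently large. Estimates are set to zero on the exceptional event where a step is undefined.

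### 3.1. A pilot map

Choose a maximal $h$-separated subset $\{X_a\}$ of group 0 as landmarks. Let $N_a$ index the landmarks within distance $C_1h$ of $X_a$.

1. Let $E_a:\mathbb R^d\to H$ be a linear isometry minimizing the sum of squares of the residuals $(I-E_aE_a^*)(X_i-X_a)$, $i\in N_a$. Put $\xi_a(x)=E_a^*(x-X_a)$.
2. Fit to these residuals, by least squares, an $H$-valued polynomial $P_a$ of degree $k-1$ in $\xi_a(X_i)$.
3. Let $Q_a:\mathbb R^d\to\mathbb R^d$ be a polynomial of degree $k$ minimizing $\sup_{|\xi|\le C_1h}|DQ^TDQ-I-DP_a^*DP_a|$. Put $\psi_a=Q_a\circ\xi_a$.
4. Choose rigid motions $U_a$ minimizing the maximum of $|U_a\psi_a(X_i)-U_{a'}\psi_{a'}(X_i)|$ over all $a,a'$ and $i\in N_a\cap N_{a'}$.

Let $\chi\ge0$ be smooth, equal to one on $[0,4]$ and to zero on $[9,\infty)$. The pilot $\tilde\psi(x)$ is the average of the $U_a\psi_a(x)$ with weights proportional to $\chi(\|x-X_a\|^2/h^2)$. Write $z_i=\tilde\psi(X_i)$. We translate $\tilde\psi$ so that the origin is the center of a largest ball in the convex hull of the $z_a$.

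The map $\Phi=\tilde\psi\circ\varphi$ will be shown to be injective. Define
$$F=\varphi\circ\Phi^{-1},\qquad \mathcal E=\tfrac12(I-DF^*DF).$$
Then $X_i=F(z_i)$, and the *strain* $\mathcal E$ measures the distortion of the pilot.

For $k\ge3$ we also need an estimate $\tilde F$ of $F$. Fit least squares polynomials of degree $k-1$ to $(z_i,X_i)_{i\in N_a}$ and average them with weights proportional to $\chi(|z-z_a|^2/(4h^2))$. For $k=2$ put $\tilde F=0$.

### 3.2. Measuring the strain

Fix a smooth, even probability density $\kappa$ supported in the ball $B_0=B(0,1/(8\Lambda))$. Put $\mathcal K(z,y)=\kappa(y)-z^T\nabla\kappa(y)$ and $b=h^{d/(d+2)}$. For $j=1,2,3$ define
$$
\hat g_j(z)=\frac1{mb^d}\sum_{i\in\text{group }2j-1}\mathcal K\Big(z,z+\frac{z_i-z}{b}\Big),\qquad
\hat\nu_j=\frac1m\sum_{i\in\text{group }2j}\frac{\delta_{z_i}}{\hat g_j(z_i)\vee(2\Lambda)^{-1}} .
$$
The measures $\hat\nu_j$ serve as substitutes for Lebesgue measure.

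We wish to estimate $\int A:\mathcal E$ for a symmetric matrix field $A$ that varies on a scale $L\ge h$. For unit vectors $e$ put
$$\tilde A(y,e)=\tfrac d2\{(d+2)e^TA(y)e-\operatorname{tr}A(y)\}.$$
With $\operatorname{ave}_e$ denoting the uniform average, $\operatorname{ave}_e\tilde A(y,e)\,e^TSe=A(y):S$ for every symmetric $S$.

Let $V(G)$ be the total variance of $\partial_eG(y+tre)$ for $t$ uniform on $[0,1]$. Define
$$
s(y,y+re)=\frac12-\frac{\|F(y+re)-F(y)\|^2}{2r^2}-\frac{V(\tilde F)}2,\qquad
J_r=\int\operatorname{ave}_e\tilde A(y,e)\,s(y,y+re)\,dy .
$$
A weighted average of $J_r$ over $r\in[\rho/3,\rho]$ is
$$
\bar J_\rho=\frac1{c_0}\int_{1/3}^{2/3}6\lambda\int_{\lambda\rho}^{\rho}J_r\frac{dr}r\,d\lambda,\qquad c_0=\int_{1/3}^{2/3}6\lambda\log(1/\lambda)\,d\lambda .
$$

For $k=2$ put $\alpha=(h/L)^{\beta/2}$ and $\eta=\alpha h$. If also $d\le2$, let $\lambda$ be uniform on $[1/3,2/3]$, and let $o$ be uniform on $\{o\perp e:|o|\le\alpha r\}$, so that $o=0$ when $d=1$. Define
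$$
\tau=\frac{\|F(y+\lambda re+o)-(1-\lambda)F(y)-\lambda F(y+re)\|^2-|o|^2}{2\lambda(1-\lambda)r^2},\qquad
I_r=\int\operatorname{ave}_{e,\lambda,o}\tilde A(y,e)\,\tau\,dy .
$$
According to the case, consider
$$
\bar J_h\quad(k\ge3),\qquad \bar J_\eta\quad(k=2,\ d\ge3),\qquad \bar J_h-\frac1{c_0}\int_\eta^hI_r\frac{dr}r\quad(k=2,\ d\le2).\tag{3.1}
$$
By a change of variables, each term is a Lebesgue integral over the two or three points at which $F$ is evaluated. The estimator $\hat J_L(A)$ replaces Lebesgue measure in the $j$th point by $\hat\nu_j$. It is computable from the data because $F(z_i)=X_i$.

### 3.3. Correcting the pilot

For $l=1,\dots,d$ let
$$
\Gamma_l(x,y)=(y-x)(y-x)^T\int_1^\infty\partial_l\kappa(x+t(y-x))\,t^d\,dt-\kappa(y)\operatorname{sym}(\mathbf e_lx^T).
$$
Take a smooth $\chi_0\ge0$ supported in $[1/2,2]$ with $\sum_{L\in2^{\mathbb Z}}\chi_0(r/L)=1$ for $r>0$. Put $\Gamma_l^L(x,y)=\Gamma_l(x,y)\chi_0(|x-y|/L)$. Summing over dyadic $L$, our estimator is
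$$
\hat w_l(x)=\sum_{C_2h\le L\le4\Lambda}\hat J_L\big(\Gamma^L_l(x,\cdot)\big),\qquad
\hat\psi=\tilde\psi-\hat w\big((1-h)\tilde\psi\big).\tag{3.2}
$$

### 3.4. Mean, modes and component variances

Let $\hat\mu,\hat\lambda_j,\hat{\mathbf v}_j$ be the sample mean and the eigenpairs of the sample covariance of the $\hat\theta_i=\hat\psi(X_i)$. Put $\hat\varphi(z)=\sum_ic_iX_i$, where the weights minimize
$$\sum_i|c_i|\big(|\hat\theta_i-z|^k+n^{-k/d}\big)\tag{3.3}$$
subject to $\sum_ic_iP(\hat\theta_i)=P(z)$ for all polynomials $P$ of degree less than $k$. The mean and modes are estimated by substitution in Section 2.2.

For $k=2$ and $d\ge6$ we replace $\hat\lambda_j$ by a directly corrected estimate. Apply Sections 3.1 and 3.2 to one half of the sample, and let $\eta$ correspond to $L=1$. Let $\bar z$ be the mean of the $z_i$ in group 6, and let $\hat\Omega$ be their convex hull multiplied by $1-C_3\eta$. Put
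$$
A_{jl}(y)=\int_{\hat\Omega}(x_j-\bar z_j)\Gamma_l(x,y)\hat g_3(x)\,dx,\qquad B_{jl}=\hat J_1(A_{jl}).
$$
Compute the ordered eigenvalues of $S-B-B^T$, where $S$ is the sample covariance of the pilot coordinates of the other half. Then exchange the halves and average the two results.

## 4. Asymptotic properties

We begin with the pilot. Rigid changes of the true parametrization do not affect the problem, and from now on we use the one supplied by the following result.

**Proposition 1.** *With probability at least $1-n^{-2}$, the parametrization can be chosen so that $u=\Phi-\mathrm{id}$ satisfies, on $\Omega$,*
$$
|u|+|D\Phi^TD\Phi-I|\le Ch^k,\qquad |Du|\le Ch^k\log n,\qquad |D^ju|\le Ch^{k+1-j}\quad(2\le j\le k).
$$

In the analysis we condition on a group 0 for which this holds. Then $B(0,1/(2\Lambda))\subset\Omega$, and the convex set $\Omega^-=(1-Ch^2)\Omega$ is contained in $\Phi(\Omega)$ for large $C$. "With high probability" means with failure probability at most any prescribed negative power of $n$, constants being allowed to depend on that power.

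A field $A$ is *admissible at scale* $L\in[h,4\Lambda]$ if $|A|\le1$, its Lipschitz constant is at most $1/L$, and its support lies in a ball of radius $2L$ and has its $2h$-neighborhood in $\Omega^-$.

**Proposition 2.** *For each admissible $A$, with high probability,*
$$\Big|\hat J_L(A)-\int A:\mathcal E\Big|\le CL^dh^k(h/L)^\beta,$$
*with an additional factor $\log n$ when $k=d=2$.*

Our main result identifies $n^{-\gamma/d}$ as the minimax rate for the coordinates. The upper bound holds on the whole manifold, including its boundary.

**Theorem 1.** *For all $k\ge2$ and $d\ge1$, the estimator (3.2) satisfies*
$$
\sup_{\mathcal P}\mathrm P\Big\{\min_T\sup_{\theta\in\Omega}|\hat\psi(\varphi(\theta))-T\theta|>C\Big(\frac{\log n}n\Big)^{\gamma/d}\log n\Big\}\le\frac1n .
$$
*Conversely, every estimator satisfies*
$$\sup_{\mathcal P}\mathrm P\{v_n\ge c\,n^{-\gamma/d}/\log n\}\ge c .$$
*The logarithm in the lower bound can be omitted unless $(k,d)$ is $(2,2)$ or $(2,3)$.*

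For a twice differentiable surface, for example, the rate improves from $n^{-1}$ to $n^{-7/5}$. There is no conflict with [3], whose lower bound allows the sample points to be placed unfavorably.

Since $v_n=o_p(n^{-1/2})$ whenever $d<2k+2$, in this range the sample mean and covariance of the estimated coordinates are, up to a rigid motion, asymptotically equivalent to those of the true coordinates. For $k=2$ we can locate the exact limit of root-$n$ inference for the component variances.

**Theorem 2.** *Let $k=2$. Uniformly over $\mathcal P$,*
$$\hat\lambda_j-\lambda_j=O_p\big(n^{-1/2}+(\log n/n)^{2/d+2/(d+4)}\big).$$
*If $d\le6$ and $\lambda_j$ is simple, then $\sqrt n(\hat\lambda_j-\lambda_j)\to N(0,\operatorname{Var}\vartheta_j^2)$ in distribution. Conversely, every estimator satisfies*
$$\sup_{\mathcal P}\mathrm P\big\{|\hat\lambda_j-\lambda_j|\ge c\big(n^{-1/2}+n^{-2/d-2/(d+4)}/\log n\big)\big\}\ge c .$$
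*In particular, uniform root-$n$ estimation is possible if and only if $d\le6$.*

The mean and modes are points of $\mathcal M$, so their estimation also requires locating the manifold.

**Theorem 3.** *Uniformly over $\mathcal P$,*
$$\|\hat\mu^{\mathcal M}-\mu^{\mathcal M}\|=O_p(n^{-1/2}+n^{-k/d}),$$
*and no estimator has a uniformly faster rate. If $d<2k$, then $\sqrt n(\hat\mu^{\mathcal M}-\mu^{\mathcal M})$ converges in distribution to $D\varphi(\mu)Z$, where $Z\sim N(0,\operatorname{Cov}\theta)$. For a fixed model, the same rate holds for $\hat X^{\mathcal M}_{j,t}$, with the sign of $\hat{\mathbf v}_j$ matched, if $\lambda_j$ is simple and $\mu+t\lambda_j^{1/2}\mathbf v_j$ is interior to $\Omega$.*

## 5. Discussion

The results concern fully observed curves. They isolate the cost of not knowing the manifold, which is the part of the error left unspecified in [7]. The lower bounds persist when the curves are further corrupted, but we have not determined how densely noisy curves must be recorded to retain the upper bounds.

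The upper bounds hold in every Hilbert space, hence also for point clouds in $\mathbb R^D$, with constants free of $D$. The lower bounds use the infinite dimension of $L^2$ and impose no smoothness on individual trajectories. Faster rates may be possible in small codimension.

The tuning uses $(k,d,\Lambda)$, and two steps of the pilot are nonconvex minimizations. Adaptation, efficient computation and the exact powers of $\log n$ are not addressed here.

## Appendix A: Assumptions

**(A1)** $\Omega$ is compact and convex, has diameter at most $\Lambda$, and contains a ball of radius $1/\Lambda$.

**(A2)** On $\Omega$, $f\ge1/\Lambda$, and $f$ has continuous derivatives of orders $0,1,2$ bounded by $\Lambda$.

**(A3)** $\varphi$ has continuous derivatives of orders $1,\dots,k$ bounded by $\Lambda$, and $D\varphi^*D\varphi=I$.

**(A4)** $\|\varphi(\theta)-\varphi(\theta')\|\ge|\theta-\theta'|/\Lambda$ for all $\theta,\theta'\in\Omega$.

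For $k=2$, the orders of differentiability are those of conditions (C1) and (C3) in [7].

## Appendix B: Proofs of the upper bounds

### B.1. Proof of Proposition 1

By (A3), $\langle\partial_i\varphi,\partial_{jl}\varphi\rangle$ is antisymmetric in $(i,j)$ and symmetric in $(j,l)$. Therefore
$$D\varphi^*D^2\varphi=0.\tag{B.1}$$
Differentiating $k-2$ times expresses $D\varphi^*D^k\varphi$ through derivatives of order at most $k-1$, so this tensor is Lipschitz.

By convexity, $\Omega\cap B(\theta,r)$ contains a ball of radius $r/\Lambda^2$ whenever $\theta\in\Omega$ and $r\le\Lambda$. A union bound shows that group 0 is $h$-dense in $\Omega$ with probability at least $1-n^{-2}$. By (A3) and (A4), the landmarks are then $3h$-dense and $h$-separated in $\Omega$, and $|N_a|\le C$. For large $C_1$, Markov's polynomial inequality gives the following fact.

**(N)** If a polynomial of degree at most $2k$ is bounded by $M$ at the landmarks within $C_1h/2$ of $\theta\in\Omega$, then its $j$th derivative is $O(Mh^{-j})$ within distance $O(h)$ of $\theta$.

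This applies to Hilbert-valued polynomials, and it remains true when the landmarks are moved by $o(h)$.

*Local charts.* Work on $B_a=\Omega\cap B(\theta_a,2C_1h)$. The tangent space at $X_a$ leaves residuals $O(h^2)$ in step 1, hence so does $E_a$. By (N), $(I-E_aE_a^*)D\varphi=O(h)$ on $B_a$. Thus $\xi=\xi_a\circ\varphi$ satisfies $D\xi^TD\xi=I+O(h^2)$, and $E_a^*=RD\varphi^*+O(h)$ for an orthogonal matrix $R$. By (B.1) and the sentence following it, $D^2\xi=O(h)$ and $D^k\xi$ oscillates by $O(h)$.

It follows that $\xi$ is injective and within $O(h^3)$ of a rigid motion. Its inverse $\theta(\xi)$ has bounded derivatives up to order $k$, the last of which oscillates by $O(h)$. Let $Q$ be the Taylor polynomial of this inverse at zero, of degree $k$. Integration along images of segments gives
$$|D^j(\theta-Q)|\le Ch^{k+1-j}\quad\text{on }\xi(B_a),\qquad j\le k .$$

The normal part $N(\xi)=(I-E_aE_a^*)\{\varphi(\theta(\xi))-X_a\}$ has bounded derivatives up to order $k$, and $DN=O(h)$. Comparison with its Taylor polynomial and (N) give $D(N-P_a)=O(h^{k-1})$. Isometry means that $D\theta^TD\theta=I+DN^*DN$. Hence
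$$DQ^TDQ=I+DP_a^*DP_a+O(h^k)$$
on $\xi(B_a)$, and by (N) on the whole ball $|\xi|\le Ch$.

The polynomial metrics $DQ^TDQ$ and $DQ_a^TDQ_a$ are therefore $I+O(h^2)$ and differ by $O(h^k)$. Their Christoffel symbols are $O(h)$ and differ by $O(h^{k-1})$. For each of the two maps, the second derivative equals the first derivative multiplied by the corresponding Christoffel symbols. By polar decomposition, choose a rigid motion $T_a'$ such that $Q_a-T_a'Q$ vanishes at zero and has derivative $O(h^k)$ there. Gronwall's inequality along rays shows that this derivative is $O(h^k)$ throughout the ball. Using (N) for higher derivatives and composing with $\xi$, we obtain
$$|D^j(\psi_a\circ\varphi-T_a')|\le Ch^{k+1-j}\quad\text{on }B_a,\qquad j\le k .$$

*Gluing.* The choice $U_a=T_a'^{-1}$ shows that the minimum in step 4 is $O(h^{k+1})$. Put $T_a=U_aT_a'$. If $|\theta_a-\theta_{a'}|\le8h$, then (N) gives $D^j(T_a-T_{a'})=O(h^{k+1-j})$ on $B_a$. The weights defining the pilot have $j$th derivatives $O(h^{-j})$. Hence $D^j(\Phi-T_a)=O(h^{k+1-j})$ wherever the weight of $a$ is positive. This proves the bounds on $D\Phi^TD\Phi-I$ and on the higher derivatives.

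*Global alignment.* Along any segment, the directional derivative of $\Phi$ has squared norm $1+O(h^k)$ and variance $O(h^{2k-2})$. So $\Phi$ changes every squared distance by a factor $1+O(h^k)$. By polarization and polar decomposition, $\Phi$ is within $Ch^kr$ of a rigid motion on $\Omega\cap B(\theta,r)$. The linear parts of these motions for radii $r$ and $2r$ differ by $O(h^k)$, and at $r=h$ the linear part is $D\Phi(\theta)+O(h^k)$. Choose the parametrization so that the motion for all of $\Omega$ is the identity. Summing over $O(\log n)$ radii gives the remaining bounds. ∎

We record some consequences. The inclusion $\Omega^-\subset\Phi(\Omega)$ follows from the contraction $\theta\mapsto z-u(\theta)$. The displacement $w(z)=z-\Phi^{-1}(z)$ obeys the same bounds as $u$, the derivatives of $F$ up to order $k$ are bounded, and
$$\mathcal E=O(h^k),\qquad \operatorname{sym}Dw=\mathcal E+O(h^{2k}\log^2n).\tag{B.2}$$
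By (B.1) and $D^2w=O(h)$,
$$DF(z)^*D^2F(z')=O(h)\qquad\text{for }|z-z'|\le Ch.\tag{B.3}$$
For $k\ge3$, Taylor's formula and (N) give $D^j(F-\tilde F)=O(h^{k-j})$ for $j=0,1$. Finally, the density $g$ of the remaining $z_i$ is bounded and equals $f+O(h^k)$ on $\Omega^-$.

### B.2. A quadrature lemma

**Lemma 1.** *Let $q\le3$. Let $S\subset(\Omega^-)^q$ consist of tuples of diameter $O(h)$ and have volume at most $v$, where $v\ge h^{dq}$. If $|K|\le M1_S$, then with high probability*
$$\Big|\int K\,d\hat\nu_1\cdots d\hat\nu_q-\int K\Big|\le CMv\big\{b^2+(h^{dq}/v)^{1/2}\big\}.$$

*Proof.* We have $\int\mathcal K(z,y)\,dy=1$ and $\int(y-z)\mathcal K(z,y)\,dy=0$. For $z\in\Omega^-$ and $y\in B_0$, the point $z+b(y-z)$ lies in $\Omega^-$. Hence $\mathrm E\hat g_j=g+O(b^2)$ on $\Omega^-$. Since $(h/b)^d=b^2$, Bernstein's inequality on a grid gives $\hat g_j=g+O(b)$ uniformly there. Thus the truncation is inactive, and
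$$g/\hat g_j=1-(\hat g_j-\mathrm E\hat g_j)/g+O(b^2).$$

Let $G$ be supported in $\Omega^-$. The integral $\int(G/g)(\hat g_j-\mathrm E\hat g_j)$ is a centered sample mean of a function whose $L^1$ and $L^\infty$ norms are at most $C$ times those of $G$. Apply Bernstein's inequality to this mean, and to $\int G\,d\hat\nu_j$ given $\hat g_j$. With high probability,
$$
\Big|\int G\,d\hat\nu_j-\int G\Big|\le C\big\{b^2\|G\|_1+(h^d\|G\|_1\|G\|_\infty)^{1/2}+h^d\|G\|_\infty\big\}.\tag{B.4}
$$

With high probability, each $\hat\nu_j$ also gives mass $O(h^d)$ to every ball of radius $O(h)$. Let $\mu_j$ be the product of $\hat\nu_1,\dots,\hat\nu_j$ and $q-j$ copies of Lebesgue measure. To compare $\mu_j$ with $\mu_{j-1}$, integrate $K$ over the variables other than the $j$th. The resulting function $G$ depends only on earlier groups and satisfies
$$\|G\|_\infty\le CMh^{d(q-1)},\qquad \|G\|_1\le M\mu_{j-1}(S).$$
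Applying (B.4) first with $K=1_S$ gives $\mu_j(S)\le Cv$ by induction. Applying it with the given $K$ and summing over $j$ proves the lemma. ∎

### B.3. Proof of Proposition 2

Let $\varpi$ be the modulus of continuity of $A$, so that $\varpi(r)\le r/L$. In every case $b^2\le C(h/L)^\beta$ and $\beta\le d/2$. The variance identity gives
$$s(y,y+re)=\int_0^1e^T\mathcal E(y+tre)e\,dt+\tfrac12\{V(F)-V(\tilde F)\}.$$
After a translation of $y$ in the first term, for $r\le h$,
$$
J_r=\int A:\mathcal E+O(L^dh^k\varpi(r))+\frac12\int\operatorname{ave}_e\tilde A\,\{V(F)-V(\tilde F)\}\,dy.\tag{B.5}
$$

*Case $k\ge3$.* Put $G=F-\tilde F$ and $Y_t(y)=\partial_eF(y+tre)-\int_0^1\partial_eF(y+t're)\,dt'$. Then
$$V(F)-V(\tilde F)=2\int_0^1\langle Y_t(y),\partial_eG(y+tre)\rangle\,dt-V(G).$$
Both $Y_t$ and its derivative in $y$ are $O(h)$, because $D^3F$ is bounded. Also $V(G)=O(h^{2k-2})=O(h^{k+1})$. In particular $s=O(h^k)$.

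In (B.5), integrate by parts in $y$ to remove the derivative from $G$. As $G=O(h^k)$, this yields $J_r=\int A:\mathcal E+O(L^dh^{k+1}/L)$. Lemma 1 with $v\asymp L^dh^d$ and $Mv\asymp L^dh^k$ bounds the quadrature error by $CL^dh^k\{b^2+(h/L)^{d/2}\}$, as required.

*Case $k=2$, $d\ge3$.* For $k=2$ and any $d$ we have $V(F)=O(r^2)$. Thus $s=O(h^2)$ and
$$\bar J_\eta=\int A:\mathcal E+O\big(L^d\{\eta^2+h^2\varpi(\eta)\}\big).\tag{B.6}$$
Here $\varpi(\eta)\le\alpha h/L\le\alpha^2$, so the remainder is $O(L^d\eta^2)$, and $\eta^2=h^2(h/L)^\beta$. Apply Lemma 1 with $v\asymp L^d\eta^d$ and $Mv\asymp L^dh^2$. For $d\ge3$ the choice of $\alpha$ gives $(h^{2d}/v)^{1/2}\asymp\alpha^2$, so the quadrature error is also $O(L^d\eta^2)$.

*Case $k=2$, $d\le2$.* Let $y_0=y+\lambda re$ and $y_1=y+re$. At $o=0$, expansion of the squared norms shows that
$$\tau=s(y,y_1)-\lambda s(y,y_0)-(1-\lambda)s(y_0,y_1).\tag{B.7}$$
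The vector $\Delta=F(y_0)-(1-\lambda)F(y)-\lambda F(y_1)$ is an integral of second derivatives of $F$. Hence $\|\Delta\|=O(r^2)$, and $DF(y_0)^*\Delta=O(hr^2)$ by (B.3). Using $s=O(h^2)$, the numerator of $\tau$ equals
$$\|\Delta\|^2+2\langle\Delta,DF(y_0)o\rangle+O(h^2|o|^2).$$
Since $|o|\le\alpha r$ and $\alpha h=\eta\le r$, we get $\tau=O(r^2)$. The linear term is odd in $o$, so the average of $\tau$ over $o$ differs from (B.7) by $O(\eta^2)$.

Translating $y$ in the last term of (B.7) costs $O(L^dh^2r/L)$. Using the symmetry between $\lambda$ and $1-\lambda$, we obtain
$$I_r=\int_{1/3}^{2/3}6\lambda(J_r-J_{\lambda r})\,d\lambda+O\big(L^d\{\eta^2+h^2r/L\}\big).$$
Against $dr/r$ on $[\eta,h]$, the main term integrates exactly to $c_0(\bar J_h-\bar J_\eta)$. Since $h/L\le\alpha^2$, (B.6) shows that the last expression in (3.1) equals $\int A:\mathcal E+O(L^d\eta^2\log n)$. For $d=1$ there is no offset, and the logarithm is absent.

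Lemma 1 gives quadrature error $O(L^d\eta^2)$ for $\bar J_h$. For triples with $r\asymp\rho$, where $\eta\le\rho\le h$, it applies with
$$v\asymp L^d\rho^{2d}\alpha^{d-1}\ge h^{3d},\qquad Mv\asymp L^d\rho^2 .$$
The quantity $\rho^2(h^{3d}/v)^{1/2}$ is of order $\rho h\alpha^2$ for $d=1$. For $d=2$ it is of order $h^2(h/L)\alpha^{-1/2}=\eta^2$, because $\alpha=(h/L)^{2/5}$. Summation over dyadic $\rho$ completes the proof. ∎

### B.4. Upper bound in Theorem 1

For $x\in\Omega^-$ and $a\in B_0$,
$$(w(x)-w(a))^T(x-a)=\int_0^1(x-a)^T\operatorname{sym}Dw(x+t(a-x))\,(x-a)\,dt .$$
Multiply by $\nabla\kappa(a)$ and integrate over $a$. By integration by parts, the left side becomes $w(x)+M^Tx+c'$, where $M=\int\kappa Dw=-\int w\nabla\kappa^T$ and the constant vector $c'$ are $O(h^k)$. On the right, substitution of $y=x+t(a-x)$ produces the first term of $\Gamma_l$. Its second term subtracts $(\operatorname{sym}M)x$. Therefore
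$$\int\Gamma_l(x,y):\operatorname{sym}Dw(y)\,dy=w^0_l(x),\qquad w^0(x)=w(x)+Wx+c',\tag{B.8}$$
where $W$ is skew-symmetric and $O(h^k)$. For $z=\Phi(\theta)$,
$$z-w^0(z)=e^{-W}\theta-c'+O(h^{2k}),\tag{B.9}$$
and $\theta\mapsto e^{-W}\theta-c'$ is a rigid motion.

The integral defining $\Gamma_l$ extends only over $t\le C/|x-y|$. Thus $|\Gamma_l|\le C|x-y|^{1-d}$ and $|D\Gamma_l|\le C|x-y|^{-d}$. The support of $\Gamma_l(x,\cdot)$ lies in the convex hull of $x$ and $B_0$. Since $2B_0\subset\Omega^-$, each point $y$ of this hull is at distance at least $c|x-y|$ from the boundary of $\Omega^-$. Hence $cL^{d-1}\Gamma^L_l(x,\cdot)$ is admissible for $L\ge C_2h$.

The omitted scales contribute $O(h^{k+1})$ to $\int\Gamma_l:\mathcal E$. By (B.2), (B.8) and Proposition 2, with high probability,
$$|\hat w(x)-w^0(x)|\le Ch^{k+1}+C(\log n)^{1\{k=d=2\}}\sum_LLh^k(h/L)^\beta\le Ch^\gamma\log n .$$
Both $\hat w$ and $w^0$ have Lipschitz constants $n^{O(1)}$, so a union bound over a grid makes this uniform on $\Omega^-$.

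Finally, $(1-h)z\in\Omega^-$ for every $z\in\Phi(\Omega)$, and $w^0((1-h)z)-w^0(z)=O(h^{k+1}\log n)$. The assertion follows from (B.9). ∎

### B.5. Upper bound in Theorem 2

For $d\le5$ we have $v_n=o_p(n^{-1/2})$, and the classical results for sample covariances apply.

Let $d\ge6$. With high probability, $A_{jl}$ is bounded, and the bounds on $\Gamma_l$ give $\varpi(\eta)\le C\eta\log n\le\alpha^2$. The $\eta$-neighborhood of its support lies in $\Omega^-$, and it is independent of groups 1–4. These are the only properties used in the second case of Section B.3. By (B.2) and (B.8),
$$B_{jl}=\int_{\hat\Omega}(x_j-\bar z_j)\,w^0_l(x)\,\hat g_3(x)\,dx+O_p(\eta^2).$$

The convex hull of $m$ uniform points in a convex body misses an expected fraction at most $C_dm^{-2/(d+1)}$ of its volume [5, 9]. As $f\ge1/\Lambda$, group 6 contains a uniform subsample of size at least $cn$ with high probability. Therefore $\hat\Omega$ misses probability mass $O_p(\eta+n^{-2/(d+1)})=O_p(\alpha^2)$.

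We have $w^0=O(h^2)$. As in the proof of Lemma 1, replacing $\hat g_3$ by $g$ and $\bar z$ by $\mathrm Ez$ costs $O_p(h^2\{b^2+n^{-1/2}\})$. Thus $B=\operatorname{Cov}(z,w^0(z))+O_p(\eta^2)$. The same holds with the sample covariance over the other half, which differs by $O_p(h^2n^{-1/2})$.

Consequently, $S-B-B^T$ is within $O_p(\eta^2)$ of the sample covariance of the $z_i-w^0(z_i)$ in that half. By (B.9) and Weyl's inequality, its eigenvalues are within $O_p(\eta^2)$ of those computed from the true $\theta_i$. Here $\eta^2\asymp(\log n/n)^{2/d+2/(d+4)}$, which is $o(n^{-1/2})$ for $d=6$. Averaging over the two halves gives the stated rate and limit law. ∎

### B.6. Upper bound in Theorem 3

Align the coordinates, and let $\theta^*$ be the parameter of the mean or mode. By (A1) and (A2), $\mu$ is at distance at least $c$ from the boundary of $\Omega$. The estimate $z$ of $\theta^*$ has error $O_p(n^{-1/2}+v_n)$, and $v_n=o_p(n^{-k/d})$.

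Let $P$ be the Taylor polynomial of $\varphi$ at $z$, of degree $k-1$. Then $X_i=P(\hat\theta_i)+O(|\hat\theta_i-z|^k+v_n)$. So $\|\hat\varphi(z)-\varphi(z)\|$ is bounded by a multiple of the minimum of (3.3).

Put $r=n^{-1/d}+n^{-1/2}$. For large $M$, with probability close to one, $z\in B(\theta^*,Mr)$ and the $\hat\theta_i$ are $cMr$-dense in this ball. As in (N), every polynomial of degree less than $k$ is then bounded at $z$ by twice its maximum modulus over the $\hat\theta_i$ in the ball. By duality, there are feasible weights supported on these points with $\sum|c_i|\le2$. Hence
$$\hat\varphi(z)=\varphi(z)+O_p(n^{-k/d}+n^{-k/2}),$$
which gives the rate. For $d<2k$ it follows that $\hat\mu^{\mathcal M}=\varphi(\bar\theta)+o_p(n^{-1/2})$, and the delta method gives the limit law. ∎

## Appendix C: Proofs of the lower bounds

Let $D_0$ be a fixed ellipsoid centered at zero, with distinct semi-axes in $[1,2]$. Let $x_1,\dots,x_n$ be uniform on $D_0$, and put $\delta=n^{-1/d}$. Let $\zeta\ge0$ be smooth, equal to one on $B(0,1)$ and supported in $B(0,2)$. The constant $\varepsilon>0$ is small.

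We construct random maps $\Theta=\mathrm{id}+u$ and $F:D_0\to H$, independent of the $x_i$, such that
$$DF^*DF=D\Theta^TD\Theta,\qquad \|F(x)-F(y)\|\ge|x-y|/2 .\tag{C.1}$$
In each case $u$ is small in $C^2$ and bounded in $C^{k+1}$ on $B(0,4)$, and $F$ is bounded in $C^k$. Put $\Omega=\Theta(D_0)$, $\theta_i=\Theta(x_i)$ and $\varphi=F\circ\Theta^{-1}$. The quadratic form defining $D_0$ remains convex on $B(0,3)$ after composition with $\Theta^{-1}$, so $\Omega$ is convex. The resulting models therefore belong to $\mathcal P$. We may reveal the $x_i$ to the statistician.

### C.1. Embeddings with prescribed inner products

Take $\phi\in C_c^\infty(\mathbb R^d)$ with $\sum_{p\in\mathbb Z^d}\phi(x-p)^2=1$. For a suitable constant $C$, the kernel
$$\chi_r(x,y)=\sum_p\phi(Cx/r-p)\,\phi(Cy/r-p)$$
vanishes for $|x-y|\ge r$. It equals one on the diagonal, is at least $1/2$ for $|x-y|\le cr$, and has finite rank on $D_0\times D_0$.

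**Lemma 2.** *Fix scales $r_1,\dots,r_J\le1$ and $a>0$ with $aJ\le C\varepsilon$. Consider a family of kernels $K=\sum_lK_l$, where $K_l$ is smooth and symmetric on $\mathbb R^d\times\mathbb R^d$, vanishes for $|x-y|\ge r_l$, and satisfies $|D^jK_l|\le C_jar_l^{2k-j}$ for all $j$. Suppose that their restrictions to $D_0\times D_0$ lie in $\mathcal V\otimes\mathcal V$, for a fixed finite-dimensional space $\mathcal V$ of smooth functions. Then there are a constant $\tau_0\le C\varepsilon$ and random maps $\Psi_K:D_0\to\ell^2$ such that:*

1. *$\|D^j\Psi_K\|\le C\sqrt\varepsilon$ for $j\le k$;*
2. *$D\Psi_K^*D\Psi_K=\tau_0I+D_xD_yK|_{y=x}$;*
3. *for fixed $x_1,\dots,x_n$, the law of $(\Psi_K(x_i))_i$ depends on $K$ only through the matrix $(K(x_i,x_j))$.*

*Proof.* Let $q=d+k$, and let $\mathsf m$ be the Fourier transform of $(1+|\omega|^2)^{-2q}$. First suppose that $r_l=a=1$. For a finitely supported signed measure $\nu$, put $G=(1-\Delta)^{-q}\nu\in L^2$. Integration by parts and Schur's test give
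$$
\Big|\iint K_l\,d\nu\,d\nu\Big|=\Big|\iint\{(1-\Delta_x)^q(1-\Delta_y)^qK_l\}\,G(x)G(y)\Big|\le C\|G\|_2^2\le C\iint\mathsf m(x-y)\,d\nu\,d\nu .
$$
By scaling and summation, the kernel
$$K^+(x,y)=C'a\sum_lr_l^{2k}\,\mathsf m((x-y)/r_l)$$
is such that $K^+/2\pm K$ are positive semidefinite, for large $C'$.

Let $\Psi$ be the feature map of $K^+$ on $D_0$. Since $\mathsf m$ is radial and $C^{2k+2}$, the map $\Psi$ satisfies property 1, and $D\Psi^*D\Psi=\tau_0I$. The reproducing kernel Hilbert space consists of restrictions of Sobolev functions of order $2q$, so it contains $\mathcal V$. Let $\Pi$ be the projection onto $\mathcal V$. Then $K(x,y)=\langle\Pi\Psi(x),B\,\Pi\Psi(y)\rangle$ for a symmetric operator $B$ on $\mathcal V$. The span of the $\Psi(x)$ is dense, so $\|B\|\le1/2$.

With $O$ a uniformly distributed orthogonal transformation of $\mathcal V$, put
$$\Psi_K=(I-\Pi)\Psi+O(I+B)^{1/2}\Pi\Psi .$$
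Its inner product kernel is $K^++K$, which gives properties 1 and 2. The first summand does not depend on $K$. The joint law of the second at the $x_i$ is determined by its Gram matrix, which gives property 3. ∎

### C.2. Theorem 1 outside the cases $(2,2)$ and $(2,3)$

Let $u$ range over a finite family with $|D^ju|\le C_j\varepsilon\delta^{k+1-j}$ for $j\ge1$. Let $\omega$ range over the vectors $\mathbf e_i$ and $\mathbf e_i\pm\mathbf e_j$, $i<j$. The matrices $\omega\omega^T$ span the symmetric matrices and sum to $c_dI$. Write
$$D\Theta^TD\Theta-I=\sum_\omega g_\omega\,\omega\omega^T,$$
with $g_\omega$ a fixed linear function of the left side. Define
$$
\rho_\omega=\{(4c_d)^{-1}+g_\omega\}^{1/2},\qquad K(x,y)=\tfrac12\chi_\delta(x,y)\sum_\omega\{\rho_\omega(x)-\rho_\omega(y)\}^2 .
$$
Lemma 2 applies with the single scale $\delta$, and $D_xD_yK|_{y=x}=-\sum_\omega\nabla\rho_\omega\nabla\rho_\omega^T$. Put
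$$
F(x)=\Big((3/4-\tau_0)^{1/2}x,\ \ \big(\rho_\omega(x)\cos\omega^Tx,\ \rho_\omega(x)\sin\omega^Tx\big)_\omega,\ \ \Psi_K(x)\Big).
$$
The middle block has metric $\sum_\omega(\rho_\omega^2\omega\omega^T+\nabla\rho_\omega\nabla\rho_\omega^T)$, so (C.1) holds. Given the $x_i$, the law of the data depends on $u$ only through the matrices $Du(x_i)$.

Let $W_p$ be independent random signs, indexed by $p\in4\delta\mathbb Z^d\cap B(0,1/4)$. For $d\ge2$ take
$$u(x)=\varepsilon\delta^{k+1}\mathbf e_1\sum_pW_p\,\zeta((x-p)/\delta).$$
With probability at least $c$, the point $x_1$ lies in some $B(p,\delta)$, no sample point lies in $B(p,2\delta)\setminus B(p,\delta)$, and $x_2\in B(0.9\,\mathbf e_1,0.1)$. Changing $W_p$ then leaves the law of the data unchanged and changes $|\theta_1-\theta_2|$ by at least $c\delta^{k+1}$. Estimated coordinates reproduce all distances to within $2v_n$. Hence $v_n\ge c\delta^{k+1}$ with probability at least $c$.

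For $d=1$ take $u(0)=0$ and $u'(x)=\varepsilon\delta^k\sum_pW_p\,\zeta((x-p)/\delta)$. With probability at least $c$, there are sample points on both sides of $[-1/2,1/2]$, and at least $cn$ bumps contain no sample point. Given the design, the signs of these bumps are independent of the data and of the other signs. Each contributes a fixed multiple of $\delta^{k+1}W_p$ to the range of the $\theta_i$. By the central limit theorem, $v_n\ge c\delta^{k+1}\sqrt n=cn^{-k-1/2}$ with probability at least $c$. ∎

### C.3. A dilation hidden at many scales

Let $k=2$ and $d\ge2$. Put $\eta=c_1\delta^{1+\beta/2}$ with $c_1$ small, $a=\varepsilon/\log n$ and $r_*=\sqrt a\,\delta^2$. For the scales $r=2^{-l}\delta\in[\eta,\delta]$ define
$$u_r(x)=ar^2\sum_pW_{r,p}\,(x-p)\,\zeta((x-p)/r),$$
where $p$ ranges over $(r/\sqrt d)\mathbb Z^d\cap B(0,3)$. The $W_{r,p}$ are $d\times d$ matrices whose entries are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Under hypothesis $\iota\in\{0,1\}$, put
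$$u(x)=\iota a\eta^2x+\sum_ru_r(x)$$
and
$$
K(x,y)=-\iota a\eta^2\chi_\eta|x-y|^2-\sum_r\chi_r\,(u_r(x)-u_r(y))^T(x-y)-\tfrac12\chi_{r_*}|u(x)-u(y)|^2,\tag{C.2}
$$
where each cutoff is evaluated at $(x,y)$.

Lemma 2 applies. For the last term this follows from $|D^ju|\le C_ja\delta^2r_*^{1-j}$, $j\ge1$, and $a^2\delta^4=ar_*^2$. A common space $\mathcal V$ exists because all the fields lie in a fixed finite-dimensional space. Moreover $D_xD_yK|_{y=x}=Du+Du^T+Du^TDu$. Hence $F=((1-\tau_0)^{1/2}x,\Psi_K)$ satisfies (C.1).

**Lemma 3.** *For small $c_1$, the two laws of $(x_i,X_i)_{i\le n}$ have total variation distance at most $1/2$.*

*Proof.* Since $n^2r_*^d=a^{d/2}\to0$, we may assume that no two sample points are within $r_*$. The matrix $(K(x_i,x_j))$ is then linear in $(\iota,W)$. The dilation affects only pairs $x,y$ of sample points with $|x-y|\le\eta$, and it changes their entry by at most $a\eta^2|x-y|^2$. We reproduce this change by shifting $W$.

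For such a pair, let $z$ and $z'$ be the nearest and second nearest to $x$ among the other sample points. Let $\ell$ be the distance from $z$ to the line through $x$ and $y$. Put
$$\rho=|z-x|\vee\eta,\qquad R=|z'-x|\wedge\delta,\qquad t=\max(\rho\wedge\delta,\ R\ell/\rho).$$
Then $\eta\le t\le\delta$. We claim that, if $t\ge C_4\eta$, a shift of one matrix $W_{r,p}$ by $O(\eta^2/t^2)$ reproduces the change in this entry and leaves all other entries unchanged.

At a given scale $r$, let $p$ be the lattice point nearest to $x$. Its bump equals one on $B(x,r/2)$, and $W_{r,p}$ affects only entries whose two points lie in $B(x,4r)$. Choose $C_5$ large, and then $C_4$ much larger.

If $t\le C_5\rho$, choose $r\in[t/(10C_5),t/(5C_5)]$. Then $x$ and $y$ are the only sample points in $B(x,4r)$, and $\chi_r(x,y)\ge1/2$. A multiple of the identity of size $O(\eta^2/r^2)$ is the required shift.

If $t>C_5\rho$, then $t=R\ell/\rho$ and $R>C_5\rho$. Choose $r\in[R/10,R/5]$. Now $x,y,z$ are the only sample points in $B(x,4r)$, all three lie in $B(x,r/2)$, and $\chi_r(x,y)\ge1/2$. In their plane, let $n_x,n_y$ be the basis dual to $x-z,\ y-z$. The quadratic form of $n_xn_y^T$ vanishes at $x-z$ and at $y-z$, and it equals $-1$ at $x-y$. Also
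$$|n_x||n_y|=\frac{|y-z|\,|x-z|}{|x-y|^2\ell^2}\le\frac{2\rho^2}{|x-y|^2\ell^2}.$$
A multiple of $n_xn_y^T$ of size $O(\eta^2\rho^2/(R^2\ell^2))=O(\eta^2/t^2)$ is therefore the required shift. This proves the claim.

Next condition on $x$ and $y$, and let $\eta\le s<\delta$. If $t\le s$, then $|z-x|\le s$ and $\ell\le s^2/R$. Take a union bound over the index of $z$, computing $R$ from the remaining $n-3$ points. Since $\mathrm P(R\le r)\le C(r/\delta)^d$, we have $\mathrm ER^{1-d}\le C\delta^{1-d}$. Hence
$$\mathrm P(t\le s)\le Cn\,s\,\mathrm E(s^2/R)^{d-1}\le C(s/\delta)^{2d-1}.$$
The expected number of close pairs is at most $Cn(\eta/\delta)^d$. Summing over dyadic $s$, and noting that $2d-1\ne4$, we obtain
$$\mathrm E\sum_{\text{close pairs}}(\eta/t)^4\le Cn(\eta/\delta)^{d+\min(4,\,2d-1)}\le Cc_1 .$$

With probability at least $0.9$, this sum is at most $10Cc_1$. For small $c_1$, every close pair then has $t\ge C_4\eta$. Add the shifts for all close pairs. Each matrix is used by at most three pairs, so the total shift has squared norm $O(c_1)$. The square root of the density of the entries is Lipschitz with compact support. Hence the squared Hellinger distance between the laws of $W$ and of its shift is $O(c_1)$. Property 3 of Lemma 2 completes the proof. ∎

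### C.4. Completion of the proofs

*Theorem 1 for $k=2$ and $d=2,3$.* In the construction of Section C.3,
$$\theta_i=(1+\iota a\eta^2)x_i+O(a\delta^3),$$
and $\delta^3=o(\eta^2)$ because $\beta<1$. The diameter of the $x_i$ exceeds one with probability tending to one. An estimator with $v_n\le a\eta^2/10$ would thus reveal $\iota$ through the diameter of the estimated coordinates. By Lemma 3, $v_n>a\eta^2/10$ with probability at least $c$ under one of the two priors. Finally, $a\eta^2\asymp n^{-\gamma/d}/\log n$.

*The terms $n^{-1/2}$ in Theorems 2 and 3.* Take $\varphi$ linear on $D_0$. Compare the uniform density with the density proportional to $1+cn^{-1/2}G$. Here $G$ is a linear function for the mean, and the square of the $j$th principal coordinate for $\lambda_j$. The target changes by order $n^{-1/2}$, while the Kullback–Leibler divergence between the two samples stays bounded. The two-point method gives the bound.

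*The second term in Theorem 2.* It suffices to treat $d\ge7$. In Section C.3, each $W_{r,p}$ contributes to $\operatorname{Cov}(\theta)$ a centered linear term of size $O(ar^{3+d})$. There are $O(r^{-d})$ such terms at scale $r$, so their total is $O_p(a\delta^{3+d/2})$. The quadratic remainder is $O(a^2\delta^6)$. Since $\eta^2\gg\delta^4$,
$$\lambda_j=(1+\iota a\eta^2)^2\lambda_j^0+o_p(a\eta^2),$$
where $\lambda_j^0$ belongs to the uniform law on $D_0$. Lemma 3 gives the lower bound $ca\eta^2\asymp n^{-2/d-2/(d+4)}/\log n$. The exponent $2/d+2/(d+4)$ is less than $1/2$ exactly when $d\ge7$.

*The second term in Theorem 3.* Let $\Psi$ be the feature map in the proof of Lemma 2, with the single scale $\delta$ and $a=\varepsilon$. The map $\varphi=((1-\tau_0)^{1/2}x,\Psi)$ on $D_0$ is isometric and has manifold mean $\varphi(0)$. By scaling, $G=\delta^k\zeta(\cdot/\delta)$ has norm $O(1)$ in the reproducing kernel Hilbert space.

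Reflection in the hyperplane orthogonal to $G$ gives a second model in $\mathcal P$, and it moves $\varphi(x)$ by $2|G(x)|/\|G\|$. The two manifold means therefore differ by at least $c\delta^k=cn^{-k/d}$. The two samples coincide whenever no $x_i$ lies in $B(0,2\delta)$, which has probability at least $c$. ∎
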